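# Virtual Sensors for Double Coupled CPD: Underdetermined Joint Blind Identification from One Covariance Matrix

Claude

*Autonomous unpublished manuscript*

*Abstract* — The algebraic algorithm for underdetermined double coupled canonical polyadic decomposition (DC-CPD) needs at least as many covariance matrices per pair of datasets as there are sources. White stationary sources provide only one. We ask whether the coupling can then supply the missing sensors, and show that it can. The cross-covariances that an extra sensor would have had are the solutions of a linear system built from triples of datasets. Appending such virtual sensors makes the mixtures square, and one eigenvalue decomposition completes the computation. For $M\ge4$ real datasets with $N$ sensors each, we determine the exact range of this method. It is $R\le 6N/5$ sources for four datasets and grows to all $R<3N/2$. The result holds for every choice of mixing matrices with full Kruskal rank, for generic source correlations, and for arbitrary unknown noise covariance within each dataset. For circular complex data, a related construction covers all $R<6N/5$ when there are enough datasets.

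## I. Introduction

Blind source separation relies on some diversity in the sources, such as non-Gaussianity, nonstationarity or temporal color. White stationary Gaussian sources have none of these, and a single mixture of several such sources cannot be identified (see, e.g., [1]). Joint blind source separation (J-BSS) adds dependence across datasets. Multi-set canonical correlation analysis [2] and Gaussian independent vector analysis [3], [4] use it to identify the mixing matrices from one joint covariance matrix. These methods assume that the number of sources $R$ does not exceed the number of sensors $N$ per dataset.

Underdetermined mixtures, with $R>N$, have been treated by tensor methods. Gong, Lin, Cong and De Lathauwer [5] formulated J-BSS as a DC-CPD and gave an algebraic algorithm for it, extended in [6]. An optimization based method appears in [7], and decompositions with one shared factor are treated in [8]. Algebraic methods for a single tensor without a factor matrix of full column rank are given in [9]–[11]. For generic tensors with $N\times N$ slices, they reach rank $4N/3$ with four slices [10] and $(2-\varepsilon)N$ with more [11].

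However, the algebraic methods for underdetermined problems draw on several slices per tensor. In [5] the third factor matrices must have full column rank, which takes at least $R$ slices. White stationary sources give one slice, and for $R\ge N$ this is an unconstrained matrix. All information then lies in the coupling. This suggests a question: *can the other datasets tell us what a sensor that was never installed would have measured?*

At the level of cross-covariances, they can. The main result is *Theorem 3*. For real mixing matrices in which every $N$ columns are independent, and for generic source correlations, the DC-CPD is unique and computable in $O(M^4N^3)$ flops whenever $M\ge 4$ and

$$N<R\le\rho_MN,\qquad \rho_M\triangleq\frac32-\frac{2M-5}{2(M^2-3M+1)}.\tag{1}$$

The bound is exact for our method. *Theorem 4* gives a counterpart for the complex model of [5], starting from three datasets.

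Several ingredients have precedents. Our skew-symmetric matrix adapts Strassen's equations for three-slice tensors [12], in the block form of Ottaviani [13], to three matrices with three different factors. Enlarging a structured matrix without raising its rank is the flat extension idea used in [14], and [10] also extends slices to size $R\times R$. Unexpectedly singular matrices with independently scaled blocks, like the one in Section IV, were observed by Iwata and Murota [15]. The degeneration in Appendix I resembles Tay's proof of Laman's theorem [16].

Section II states the problem. Section III derives the algorithm and its working conditions for real data, and Section IV treats complex data. Section V discusses the results and Section VI concludes. The generic statements are proved in the appendices.

*Notation:* The $r$th column of $A_m$ is $a_{m,r}$, and $\odot$ is the Khatri-Rao product. An $N\times R$ matrix has *full spark* if every $N$ of its columns are linearly independent. We write $K_m\triangleq\ker A_m$. For $X\subseteq\{1,\dots,R\}$, the space of vectors supported on $X$ is $\mathbb R^X$ or $\mathbb C^X$. A property is *generic* if it holds outside the zero set of a nonzero polynomial. An algorithm is *algebraic* if it uses only linear systems, singular value decompositions (SVDs) and eigenvalue decompositions.

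## II. Problem Formulation

### A. DC-CPD of matrices

We consider the real DC-CPD with one slice and without diagonal blocks:

$$T_{mn}=A_mD_{mn}A_n^T,\qquad 1\le m\ne n\le M,\tag{2}$$

where $A_m\in\mathbb R^{N\times R}$ and $D_{mn}=D_{nm}=\mathrm{diag}(c_{mn,1},\dots,c_{mn,R})$. All columns $a_{m,r}$ are taken to be nonzero. This loses nothing, since a zero column can be replaced by a nonzero one with zero coefficients.

The decomposition is *unique* if there is none with fewer terms, and every other one with $R$ terms arises by permuting the terms and rescaling columns, with compensation in the coefficients.

### B. Formulation of stationary J-BSS

Let $x_m=A_ms_m+\nu_m$ for $m=1,\dots,M$, with all signals of zero mean. Sources with different indices $r$ are uncorrelated. The noise $\nu_m$ is uncorrelated with the sources and with the noise in other datasets. Its covariance is otherwise arbitrary and unknown.

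Then $T_{mn}=\mathrm E\{x_mx_n^T\}$ satisfies (2), with $c_{mn,r}=\mathrm E\{s_{m,r}s_{n,r}\}$. The attainable coefficients contain an open set, so generic statements hold for almost all source correlations. If several slices are available, the results apply to any one of them.

## III. Algebraic Algorithm

### A. Basic assumptions

We assume that $M\ge4$, that each $A_m$ has rank $N<R$, that no coefficient $c_{mn,r}$ vanishes, and that $A_m\odot A_n$ has full column rank for $m\ne n$. The last assumption is also made in [5].

We will use the following fact, which follows by writing $\sum_rG_rH_r^T=[G_1\cdots G_R][H_1\cdots H_R]^T$.

**(F)** A sum of $R$ matrices of rank at most $d$ has rank $dR$ if and only if each has rank $d$, their column spaces are independent, and their row spaces are independent. In that case the column space of the sum is the sum of the column spaces, and likewise for rows.

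### B. Skew detection matrix

In this subsection the datasets may have different numbers of sensors.

*Definition 1:* For distinct $p,m,n$, the skew detection matrix is

$$\Omega_{pmn}\triangleq\begin{bmatrix}0&T_{pm}&-T_{pn}\\-T_{mp}&0&T_{mn}\\T_{np}&-T_{nm}&0\end{bmatrix}.$$

The $r$th term of (2) contributes $P_rS_rP_r^T$ to it, where $P_r=\mathrm{blkdiag}(a_{p,r},a_{m,r},a_{n,r})$ and

$$S_r=\begin{bmatrix}0&c_{pm,r}&-c_{pn,r}\\-c_{pm,r}&0&c_{mn,r}\\c_{pn,r}&-c_{mn,r}&0\end{bmatrix}.$$

Let $\mathcal E_r$ be the column space of this contribution. When no coefficient vanishes, we also put, for fixed $p$,

$$\Delta_m\triangleq D_{pm}^{-1},\qquad\Delta_{mn}\triangleq D_{mn}\Delta_m\Delta_n,$$

$$Z_{mn}\triangleq\Delta_mK_m+\Delta_nK_n+\Delta_{mn}K_p.\tag{3}$$

*Theorem 1:* For any decomposition (2) we have $\operatorname{rank}\Omega_{pmn}\le2R$, and the following hold.

(i) If the rank is $2R$, then the $\mathcal E_r$ are independent planes whose sum is the range of $\Omega_{pmn}$. This range contains $(0,-A_mD_{mp}s,A_nD_{np}s)$ for all $s\in\mathbb R^R$.

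(ii) If no coefficient vanishes, the rank is $2R$ if and only if the sum (3) is direct. In that case, for $s_m,s_n\in\mathbb R^R$,

$$(0,-A_mD_{mp}s_m,\,A_nD_{np}s_n)\in\operatorname{range}\Omega_{pmn}\iff s_m-s_n\in Z_{mn}.\tag{4}$$

*Proof:* A skew-symmetric $3\times3$ matrix has rank 0 or 2, and $P_r$ has full column rank. This gives the rank bound and, by (F), the first claim of (i). The first column of $S_r$ shows that

$$(0,-c_{pm,r}a_{m,r},\,c_{pn,r}a_{n,r})\in\mathcal E_r.\tag{5}$$

Taking linear combinations over $r$ completes (i).

In (ii), the range of $S_r$ is the plane annihilated by $(c_{mn,r},c_{pn,r},c_{pm,r})$. Hence $\sum_r\mathcal E_r$ consists of the vectors $(A_p\lambda_p,A_m\lambda_m,A_n\lambda_n)$ with

$$\Delta_{mn}\lambda_p+\Delta_m\lambda_m+\Delta_n\lambda_n=0.\tag{6}$$

The planes are independent exactly when (6) has no nonzero solution in $K_p\times K_m\times K_n$, that is, when (3) is direct. The vector in (4) lies in their sum exactly when (6) has a solution with $\lambda_p\in K_p$, $\lambda_m\in-D_{mp}s_m+K_m$ and $\lambda_n\in D_{np}s_n+K_n$. This is the right side of (4). ∎

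Suppose that dataset $p$ had an extra sensor with gain vector $s\in\mathbb R^R$. Its cross-covariances with the other datasets would be

$$\Psi_p(s)\triangleq(A_mD_{mp}s)_{m\ne p}.$$

Theorem 1(i) gives linear equations for these vectors in terms of the data alone.

*Definition 2:* The virtual sensor space $\mathcal V_p$ is the space of tuples $(z_m)_{m\ne p}$ such that $(0,-z_m,z_n)\in\operatorname{range}\Omega_{pmn}$ for all distinct $m,n\ne p$.

### C. DC-CPD via virtual sensors

*Theorem 2:* In addition to the basic assumptions, suppose that:

- (C1) $\operatorname{rank}\Omega_{pmn}=2R$ for all distinct $p,m,n$;
- (C2) $\dim\mathcal V_p=R$ for $p=1,\dots,4$;
- (C3) the $R$ numbers $c_{13,r}c_{24,r}/(c_{23,r}c_{14,r})$ are distinct.

Then the decomposition (2) is unique and can be computed algebraically.

We prove the theorem by deriving the algorithm in four steps.

*(i) Complete one dataset.* If the blocks $m$ and $n$ of $\Psi_p(s)$ vanish, then $s\in\Delta_mK_m\cap\Delta_nK_n$, which is zero by (C1) and Theorem 1(ii). Thus

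$$\text{for }s\ne0,\text{ at most one block of }\Psi_p(s)\text{ vanishes.}\tag{7}$$

In particular $\Psi_p$ is injective, and (C2) gives $\mathcal V_p=\operatorname{range}\Psi_p$.

Stack the matrices $T_{mp}$, $m\ne p$, vertically. The $N$ columns of the stack are the images under $\Psi_p$ of the rows of $A_p$, so they are independent. Append $R-N$ columns that complete them to a basis of $\mathcal V_p$, and update $T_{pm}=T_{mp}^T$.

The enlarged data satisfy (2), with $A_p$ replaced by an invertible $R\times R$ matrix $\hat A_p$ whose first $N$ rows form $A_p$. Each enlarged skew detection matrix contains the old one as a submatrix, so its rank is still $2R$.

*(ii) Complete datasets $1,\dots,4$ in turn.* We must check that $\mathcal V_p=\operatorname{range}\Psi_p$ still holds after the datasets $m<p$ have been completed. Let $K_m$ and $Z_{mn}$ refer to the original data. In the current data, $K_m$ is replaced by $0$ for $m<p$.

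Write the blocks of an element of the current $\mathcal V_p$ in terms of vectors $s_m$, as in (4). Then $s_m-s_n$ lies in the current version of (3), which is contained in $Z_{mn}$. By (4) and (C2) for the original data, $s_m=s+\kappa_m$ for some $s$ and some $\kappa_m\in\Delta_mK_m$.

For $m<p$ and any $n\ne m,p$, the current condition gives $\kappa_m\in\Delta_nK_n+\Delta_{mn}K_p$. Since (3) is direct, $\kappa_m=0$. For $m>p$ we have $A_mD_{mp}\kappa_m=0$. The element therefore equals $\Psi_p(s)$, as required.

*(iii) Solve the square problem.* The matrices $T_{mn}$ with $m,n\le4$ are now invertible, and

$$H\triangleq T_{13}T_{23}^{-1}T_{24}T_{14}^{-1}=\hat A_1\,D_{13}D_{23}^{-1}D_{24}D_{14}^{-1}\,\hat A_1^{-1}.\tag{8}$$

By (C3), the eigenvectors of $H$ give $\hat A_1$ up to scaling and order. For $m\ge2$, the first $N$ rows of $T_{m1}\hat A_1^{-T}$ form $A_mD_{m1}$. This gives $A_m$ up to scaling, in the same column order. The coefficients then follow from (2), because $A_m\odot A_n$ has full column rank.

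*(iv) Exclude other decompositions.* By (C1), no decomposition has fewer than $R$ terms. Take any decomposition with $R$ terms and mark its objects by primes. Its coefficients may vanish. We claim that it extends to the enlarged data at each stage.

By Theorem 1(i), $\operatorname{range}\Psi'_p\subseteq\mathcal V_p$. It suffices to show that $\Psi'_p$ is injective. Each appended column then equals some $\Psi'_p(s)$, and we can append the row $s^T$ to $A'_p$.

Suppose that $\Psi'_p(s)=0$ and that the $r$th entry of $s$ is nonzero. By (5) and the independence of the planes, $c'_{pm,r}=0$ for all $m\ne p$. For each triple $(p,m,n)$, the plane $\mathcal E'_r$ must then be spanned by $(0,a'_{m,r},0)$ and $(0,0,a'_{n,r})$. Hence $\mathcal V_p$ contains a tuple with exactly one nonzero block. As $M\ge4$, this contradicts (7).

After the four stages, the primed factors with indices at most 4 are invertible and satisfy (8). Step (iii) thus applies to the primed decomposition too, and shows that it coincides with (2). ∎

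TABLE I. VIRTUAL SENSOR ALGORITHM

| Step | Operation |
|---|---|
| Input | Matrices $T_{mn}$, $m\ne n$. |
| 1 | Set $R=\frac12\operatorname{rank}\Omega_{123}$. Run steps 2 and 3 for $p=1,\dots,4$. |
| 2 | For each pair $m,n\ne p$, compute a basis $[U_p;U_m;U_n]$ of the null space of the current $\Omega_{pmn}$. Solve the equations $U_m^Tz_m=U_n^Tz_n$ of all pairs jointly to obtain $\mathcal V_p$. |
| 3 | Complete the columns of the stacked $T_{mp}$ to a basis of $\mathcal V_p$, and set $T_{pm}=T_{mp}^T$. |
| 4 | Compute the eigenvectors $\hat A_1$ of (8), and the matrices $T_{m1}\hat A_1^{-T}$. |
| Output | The first $N$ rows of these matrices, which are $A_1,\dots,A_M$. |

### D. Generic conditions

*Theorem 3:* Let $M\ge4$ and $N<R$.

(i) If $R\le\rho_MN$, then for **every** choice of full spark matrices $A_1,\dots,A_M$, all hypotheses of Theorem 2 hold for generic coefficients $c_{mn,r}$.

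(ii) If $R>\rho_MN$, then no data satisfy both (C1) and (C2).

The proof is in Appendix I. The mixing matrices need not be generic, or even different from each other. For example, they may all equal one Vandermonde matrix with distinct nodes.

## IV. Complex-Valued Data

Section III holds verbatim over $\mathbb C$ with transposes, so it covers the pseudo-covariances of noncircular sources. For circular sources only the model of [5] is available:

$$T_{mn}=A_mD_{mn}A_n^H,\qquad D_{nm}=D_{mn}^*.\tag{9}$$

The matrix $S_r$ is now skew-Hermitian and generically invertible, so another construction is needed.

We use the $T_{mn}$ with $m\in\{1,2\}$ and $n\in\mathcal J$. If (9) also holds for $m=n$, as in [5], take $\mathcal J=\{1,\dots,M\}$. Under unknown noise, take $\mathcal J=\{3,\dots,M\}$. For distinct $i,j,l\in\mathcal J$, define

$$\Gamma_{ijl}\triangleq\begin{bmatrix}
T_{1i}&0&T_{1j}&0&0&0\\
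0&T_{1i}&0&0&T_{1l}&0\\
0&0&0&T_{1j}&0&T_{1l}\\
0&0&T_{2j}&0&T_{2l}&0\\
T_{2i}&0&0&0&0&T_{2l}\\
0&T_{2i}&0&T_{2j}&0&0
\end{bmatrix}.\tag{10}$$

Each source contributes rank at most five to this matrix. A virtual sensor for $n\in\mathcal J$ is a pair of columns that can be appended to $T_{1n}$ and $T_{2n}$ without raising the rank of any matrix (10). Virtual sensors for the row indices 1 and 2 are defined in the same way, by appending rows. These conditions are linear.

The algorithm completes all $n\in\mathcal J$, then the two row indices, and finally diagonalizes $T_{1i}T_{2i}^{-1}T_{2j}T_{1j}^{-1}$. A dataset that serves as both a row and a column is completed separately in each role.

*Theorem 4:* Let $A_1,\dots,A_M\in\mathbb C^{N\times R}$ have full spark, with $N<R$, and let $J=|\mathcal J|$. Suppose that

$$J=3,\ \ R\le\frac{10}{9}N,\qquad\text{or}\qquad J\ge4,\ \ R\le\frac{6J-15}{5J-12}N.$$

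Then for generic coefficients, the decomposition (9) is unique and can be computed algebraically.

The proof is in Appendix II.

## V. Discussion

### A. Number of sources

Table II lists $\lfloor\rho_MN\rfloor$. With $M\ge2N+1$ datasets, every $R$ with $N<R<3N/2$ is covered. The earlier results for one covariance matrix [2]–[4] stop at $R=N$.

TABLE II. LARGEST $R$ FOR REAL DATA

| $N$ | 3 | 4 | 5 | 8 | 16 | 32 | 64 |
|---|---|---|---|---|---|---|---|
| $M=4$ ($\rho_M=6/5$) | 3 | 4 | 6 | 9 | 19 | 38 | 76 |
| $M=5$ ($\rho_M=14/11$) | 3 | 5 | 6 | 10 | 20 | 40 | 81 |
| $M=7$ ($\rho_M=39/29$) | 4 | 5 | 6 | 10 | 21 | 43 | 86 |
| $M\ge2N+1$ | 4 | 5 | 7 | 11 | 23 | 47 | 95 |

The bound (1) is exact for the algorithm. We do not claim that it is the limit of uniqueness, or that Theorem 4 is sharp.

### B. Number of datasets

For $M=3$, model (2) has $3RN$ parameters modulo scaling and only $3N^2$ data entries. A generic decomposition with $R>N$ is therefore not unique, and four datasets is the minimum. Three datasets still reveal the number of sources. By Theorem 1 and Lemma 1 below, $\operatorname{rank}\Omega_{123}=2R$ for full spark mixing matrices, generic coefficients and $N<R\le3N/2$.

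For $M=2$, model (9) with its diagonal blocks has $4RN$ real parameters and $4N^2$ real data. The three datasets in Theorem 4 are thus also the minimum.

### C. Complexity and noise

The dominant step in Table I is the null space of a matrix with $O(M^2N)$ rows and $O(MN)$ columns, which takes $O(M^4N^3)$ flops. For fixed $M$ this is cubic in $R$, compared with $O(R^6)$ in [5]. The algorithm of [5] handles far more sources when enough slices are available.

For sample covariances, null spaces would be replaced by the singular subspaces of the smallest singular values. Our theorems concern exact covariances. We have not bounded the singular value gaps or carried out numerical experiments.

## VI. Conclusion

Double coupling can replace missing sensors. The cross-covariances of those sensors solve a linear system, and appending them turns an underdetermined problem into a square one. This identifies underdetermined mixtures of white stationary Gaussian sources from a few datasets, for all full spark mixing matrices. We have found the exact range of the method for real data. We do not know whether an algebraic algorithm with the same guarantees can pass $R=3N/2$.

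## Appendix I. Proof of Theorem 3

### A. Generic diagonal scalings

Call a $d$-dimensional subspace of $\mathbb R^R$ or $\mathbb C^R$ *uniform* if all $d\times d$ minors of a basis matrix are nonzero. The null space of a full spark matrix is uniform, since none of its nonzero vectors has $R-N$ zero entries.

*Lemma 1:* Let $F_1,\dots,F_q$ be uniform subspaces whose dimensions sum to at most $R$. Let $\chi_1,\dots,\chi_q$ be distinct Laurent monomials in diagonal matrices whose entries are independent variables. Then generically $\sum_j\chi_jF_j$ is direct and uniform.

*Proof:* Concatenate the scaled basis matrices, and expand a maximal minor along the $q$ column blocks. Each assignment of its rows to blocks contributes a product of nonzero minors times a monomial. The variables of row $r$ in this monomial show which block received row $r$. Different assignments therefore give different monomials, and nothing cancels. ∎

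We also use two standard observations.

- Let $F$ be uniform of dimension $|X|$, and let every exponent $w_r$ with $r\in X$ exceed every exponent with $r\notin X$. Then $\mathrm{diag}(t^{w_r})F$ tends to the coordinate subspace on $X$ as $t\to\infty$, because the minor on $X$ dominates.
- Consider a system requiring given linear expressions to lie in direct sums of scaled subspaces. If these sums converge, the solution dimension for large $t$ is at most that of the limit system. The same bound then holds generically. Indeed, the solution dimension is the nullity of a matrix of Laurent polynomials, obtained by taking the coordinates in the direct sums as extra unknowns.

### B. A packing lemma

Split $L\ge3$ vertices into classes $V_1,V_2,V_3$ whose sizes $n_1,n_2,n_3$ differ by at most one. Class indices are read modulo 3. Let $E_i$ consist of the edges inside $V_i$ and the edges between $V_i$ and $V_{i+1}$, and let $G_i=(V_i\cup V_{i+1},E_i)$. The sets $E_i$ partition the edges of the complete graph.

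*Lemma 2:* Let $e,k$ be positive integers with

$$(2L-3)\,e\le\binom{L-1}{2}k.\tag{11}$$

Then there are $e$ spanning trees of each $G_i$ and $k$ spanning trees of the complete graph, such that no edge lies in more than $k$ of these $3e+k$ trees.

*Proof:* A *fractional spanning tree* of a graph on $v$ vertices is a nonnegative edge weighting of total weight $v-1$, in which every nonempty vertex set $S$ spans weight at most $|S|-1$. We first construct fractional trees and then round them. Put

$$\eta=\frac{\binom{L-1}2}{2L-3},\qquad y_i=\frac{n_i+n_{i+1}-1}{|E_i|},\qquad x_i=1-\eta y_i.$$

*The constant weight $y_i$ is a fractional spanning tree of $G_i$.* List a vertex set $S$ with its members in $V_i$ first. Counting earlier neighbors shows that $S$ spans at most $\sum_{v=1}^{|S|-1}\min(v,n_i)$ edges, with equality for the whole vertex set. The summands are nondecreasing, so their mean is at most $1/y_i$.

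*The weight $x_i$ on $E_i$, $i=1,2,3$, is a fractional spanning tree of the complete graph.* Its total is $\binom L2-\eta(2L-3)=L-1$. Let $t_i=x_i|E_i|$. Since $\eta\le(2L-3)/8$,

$$8t_i\ge\tau_i\triangleq4n_i(n_i-1)+8n_in_{i+1}-(2L-3)(n_i+n_{i+1}-1).$$

Up to a cyclic shift there are three cases, each with $\ell\ge1$:

| $(n_1,n_2,n_3)$ | $(\tau_1,\tau_2,\tau_3)$ | $(3\tau_j+2\tau_{j-1})_{j=1,2,3}$ |
|---|---|---|
| $(\ell,\ell,\ell)$ | each $8\ell-3$ | each $40\ell-15$ |
| $(\ell+1,\ell,\ell)$ | $(14\ell,\ 4\ell-1,\ 6\ell)$ | $(54\ell,\ 40\ell-3,\ 26\ell-2)$ |
| $(\ell,\ell+1,\ell+1)$ | $(2\ell,\ 12\ell+7,\ 10\ell)$ | $(26\ell,\ 40\ell+21,\ 54\ell+14)$ |

In every case $\tau_j>0$ and $3\tau_j+2\tau_{j-1}\ge24n_j$. Hence $x_j>0$ and $t_j+\frac23t_{j-1}\ge n_j$.

The edges meeting $V_j$ comprise all of $E_j$ and a fraction $2n_j/(n_{j-1}-1+2n_j)\ge\frac23$ of $E_{j-1}$. Their weight is therefore at least $n_j$. So the complement of $V_j$ spans weight at most $L-1-n_j$, as required. In particular $t_i\le n_i+n_{i+1}-1$. It follows that $V_i$ spans weight $t_i(n_i-1)/(n_i-1+2n_{i+1})\le n_i-1$.

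Now let a nonempty set $S$ have $u_i$ vertices in $V_i$. Its weight minus $(|S|-1)$ equals

$$\sum_ix_i\left[\binom{u_i}2+u_iu_{i+1}\right]-\sum_iu_i+1,$$

which is convex in each $u_i$ separately. Without decreasing it, move each nonzero $u_i$ in turn to an endpoint of $[0,n_i]$, or of $[1,n_i]$ if the other two vanish. We arrive at a single vertex or a union of classes, where the expression is at most zero.

*Rounding.* Take the disjoint union of $e$ copies of each $G_i$ and $k$ copies of the complete graph, with the weights above. The copies of an edge of $E_i$ have total weight $ey_i+kx_i\le k$, because $e\le\eta k$ by (11).

Consider two matroids on the edges of this union. The independent sets of the first are the forests. Those of the second contain at most $k$ copies of each edge. In both, the weight of any set is at most its rank.

Edmonds' matroid intersection theorem [17] states that the largest common independent set has size $\min_Y(\mathrm{rk}_1Y+\mathrm{rk}_2Y^c)$. This is at least the total weight, which is the size of a spanning forest. A largest common independent set therefore consists of a spanning tree in every copy. ∎

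### C. Proof of the theorem

Put $L=M-1$, $e=R-N$ and $k=3N-2R$, so that $N=2e+k$ and $R=3e+k$. By direct calculation, $R\le\rho_MN$ is equivalent to $LN-\binom L2k\le R$, and also to (11).

Under (C1), each of the $\binom L2$ pairs imposes $k$ equations on the $LN$ unknowns in Definition 2. Hence $\dim\mathcal V_p\ge LN-\binom L2k$, which proves (ii).

For (i), inequality (11) gives $k\ge1$, so $3e<R$. By Lemma 1 the sums (3) are generically direct, which gives (C1). Condition (C3) and the nonvanishing of the coefficients are clearly generic.

Next, $A_m\odot A_n$ has full column rank. Since $R\le2N-1$, the indices other than $r$ split into two sets of size at most $N-1$. By full spark, there are functionals that annihilate the first set of columns of $A_m$ and the second set of columns of $A_n$, but not the $r$th columns. Their product isolates column $r$.

It remains to prove (C2). Fix $p$. The matrices $\Delta_m$ and $\Delta_{mn}$ range independently over the invertible diagonal matrices. Let

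$$\mathcal W=\{(s_m)_{m\ne p}:\ s_m-s_n\in Z_{mn}\text{ for all }m\ne n\}.$$

By (4), $\dim\mathcal V_p=\dim\mathcal W-Le$. We already know that $\dim\mathcal V_p\ge R$. It therefore suffices to find a limit system with $\dim\mathcal W\le R+Le$.

Apply Lemma 2 with the datasets $m\ne p$ as vertices. Partition the source indices into sets $X_1,X_2,X_3$ of size $e$ and a set $X_*$ of size $k$. Label the trees of $G_i$ by the elements of $X_{i+2}$, and the trees of the complete graph by those of $X_*$. For each edge $mn\in E_i$, choose a $k$-element set $Y_{mn}\subset X_{i+2}\cup X_*$ containing the labels of all trees through that edge.

By Lemma 1, we can fix diagonal matrices $\Delta_m^0$ such that every $\Delta_m^0K_m+\Delta_n^0K_n$ is direct and uniform. For $m\in V_i$, put $\Delta_m=\Theta_i\Delta_m^0$, where $\Theta_i$ is diagonal with entries $t^2$ on $X_i$, $t$ on $X_{i+1}$ and 1 elsewhere. As $t\to\infty$,

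$$\Delta_mK_m+\Delta_nK_n\to\mathbb R^{X_i\cup X_{i+1}}\qquad\text{for }mn\in E_i.$$

For $m\in V_i$ and $n\in V_{i+1}$, this holds because the summands tend to $\mathbb R^{X_i}$ and $\mathbb R^{X_{i+1}}$. For $m,n\in V_i$, it holds because $\Theta_i$ acts on a fixed uniform subspace of dimension $2e$.

Let $\Delta_{mn}$ have entries $t$ on the $e$-element set $(X_{i+2}\cup X_*)\setminus Y_{mn}$ and 1 elsewhere. Then $\Delta_{mn}K_p$ tends to the coordinate subspace on that set. Consequently $Z_{mn}$ tends to the space of vectors that vanish on $Y_{mn}$.

The limit system says that $s_m$ and $s_n$ agree in each coordinate $r\in Y_{mn}$. Coordinate $r$ is thus constant along the tree labeled $r$. This leaves one degree of freedom for $r\in X_*$, and at most $1+n_{i+2}$ for $r\in X_{i+2}$. The total is at most $k+e(3+L)=R+Le$. ∎

## Appendix II. Proof of Theorem 4

Put $B_n=A_n^*$, $e=R-N$ and $\Lambda_n=D_{2n}D_{1n}^{-1}$. The hypotheses give $6e<R$. A nonzero polynomial in the entries of complex matrices cannot vanish on all Hermitian ones. We may therefore treat the $D_{1n}$ and $\Lambda_n$ as independent complex variables.

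*(i) Rank.* Label the block rows of (10) by $\{i,j\},\{i,l\},\{j,l\},i,j,l$. Label its block columns by $(i,j),(i,l),(j,i),(j,l),(l,i),(l,j)$. Column $(n,n')$ holds $T_{1n}$ in row $\{n,n'\}$ and $T_{2n}$ in row $n'$. Write $n''$ for the third index and $\epsilon_{nn'}$ for the sign of the permutation $(n,n',n'')$.

Consider the scalar version of (10), with nonzero entries $c_{1n}$ and $c_{2n}=d_nc_{1n}$. A left null vector satisfies $v_{\{n,n'\}}=-d_nv_{n'}=-d_{n'}v_n$. Up to scale, this forces $v_n=d_n$ and $v_{\{n,n'\}}=-d_nd_{n'}$. The rank is therefore five, and by continuity it is at most five for arbitrary entries. Substitution shows that the right null vector has entries $\epsilon_{nn'}d_{n''}/c_{1n}$.

The column spaces of the $R$ terms of $\Gamma_{ijl}$ thus sum to the space of vectors with blocks $A_1\lambda_{\{n,n'\}}$ and $A_2\lambda_n$, where

$$\sum_{\{n,n'\}}\Lambda_n\Lambda_{n'}\lambda_{\{n,n'\}}=\sum_n\Lambda_n\lambda_n.\tag{12}$$

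Their row spaces sum to the space of vectors with blocks $B_n\mu_{nn'}$, where

$$\sum_{(n,n')}\epsilon_{nn'}\Lambda_{n''}D_{1n}^{-1}\mu_{nn'}=0.\tag{13}$$

Each equation involves six distinct monomials. By Lemma 1, generically neither has a nonzero solution with all unknowns in the null spaces of their factor matrices. By (F), $\operatorname{rank}\Gamma_{ijl}=5R$, and (12) and (13) describe its column and row spaces. As in Section III, this remains true when sensors are appended.

*(ii) Columns.* Fix $i\in\mathcal J$. For a candidate pair of columns $(A_1s_1,A_2s_2)$, put $h=\Lambda_is_1-s_2$. The pair has the form $(A_1D_{1i}s,A_2D_{2i}s)$ exactly when $h\in Z_0\triangleq\Lambda_iK_1+K_2$. In that case $s$ is unique, because this sum is direct. By (12), the pair is a virtual sensor exactly when

$$h\in P_l+\Lambda_j^{-1}Q_l\quad\text{for all distinct }j,l\in\mathcal J\setminus\{i\},\tag{14}$$

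where $P_l=Z_0+\Lambda_lK_1$ and $Q_l=\Lambda_i\Lambda_lK_1+\Lambda_iK_2+\Lambda_lK_2$. We show that generically (14) forces $h\in Z_0$.

For $J=3$, the two subspaces in (14) share the two summands of $Z_0$ and involve ten distinct monomials in all. Since $10e\le R$, the ten summands are independent by Lemma 1. The intersection is therefore $Z_0$.

For $J\ge4$, the hypothesis reads $(J-2)(R-6e)\ge R-3e$. Fix $l$ and generic $\Lambda_i,\Lambda_l$, so that $P_l$ and $Q_l$ are uniform of dimension $3e$. Take a set $X$ of $R-3e$ indices, so that $P_l\oplus\mathbb C^X=\mathbb C^R$. By the hypothesis, there are $3e$-element sets $X_j\subset X$, for $j\ne i,l$, with empty intersection.

Let $\Lambda_j^{-1}$ have entries $t$ on $X_j$ and 1 elsewhere. The subspaces in (14) with this $l$ tend to $P_l\oplus\mathbb C^{X_j}$, whose intersection is $P_l$. So generically (14) implies $h\in P_l$ for every $l$. Lemma 1 gives $P_l\cap P_{l'}=Z_0$ for $l\ne l'$.

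The virtual sensors are thus exactly the pairs $(A_1D_{1i}s,A_2D_{2i}s)$, and every $B_i$ can be completed to an invertible matrix. Condition (14) does not involve the $B_n$, so these completions do not interfere.

*(iii) Rows.* Now all $B_n$ are invertible. Write a candidate sensor for row index $m\in\{1,2\}$ as $(B_nD_{mn}s_n)_{n\in\mathcal J}$. For $m=1$, equation (13) applied to block row $\{n,n'\}$ gives $\Lambda_{n''}(s_n-s_{n'})=0$. For $m=2$, applied to block row $n'$, it gives $\Lambda_n\Lambda_{n''}(s_n-s_{n''})=0$. In both cases the condition is that all $s_n$ coincide. So $A_1$ and $A_2$ can be completed to invertible matrices $\hat A_1$ and $\hat A_2$.

We then have $T_{1i}T_{2i}^{-1}T_{2j}T_{1j}^{-1}=\hat A_1\Lambda_i^{-1}\Lambda_j\hat A_1^{-1}$, whose eigenvalues are generically distinct. This determines $\hat A_1$, then each $B_n$ from $T_{1n}$, and then $\hat A_2$ from $T_{2i}$. The coefficients in (9) follow because $A_m\odot A_n^*$ has full column rank, as in Appendix I.

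*(iv) Uniqueness.* By (F), any decomposition with at most $R$ terms has exactly $R$. Each of its terms contributes rank five to every matrix (10), with independent column spaces and independent row spaces. Its map from gain vectors to cross-covariances therefore takes values in the $R$-dimensional space of virtual sensors.

Suppose this map had a null vector with nonzero $r$th entry. By independence, all coefficients of term $r$ at the index being completed would vanish. The scalar matrix of that term would then have two zero columns or three zero rows, contradicting rank five.

The map is therefore onto, and the decomposition extends through every completion. All its factors are then invertible, so step (iii) shows that it coincides with the given one. ∎
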